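# Existence of Lehmann-Unbiased Estimators for Constrained Parameter Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**—When a parameter is confined to a compact set, an estimator that satisfies the constraints generally cannot be mean-unbiased. Recent Cramér–Rao and Barankin-type bounds therefore assume Lehmann-unbiasedness instead. Outside symmetric problems, it has not been known whether a constraint-satisfying estimator can have this property. We settle this question for Gaussian observations and smooth compact polynomial constraints. In the linear model, such an estimator exists at some signal-to-noise ratio (SNR) if and only if the constrained set is *hypoelliptic*, which means that its complex points cannot escape to infinity with bounded imaginary part. Under this condition we construct, at every sufficiently high SNR, a nonrandomized, constraint-satisfying, exactly Lehmann-unbiased estimator that attains the constrained Cramér–Rao bound up to a relative error of order 1/SNR. The same criterion governs polynomial signal models with a polynomial left inverse, for almost every weighting matrix. Existence fails below a positive critical SNR unless the constrained set lies on a sphere centered in its convex hull. Finally, we consider direction-of-arrival estimation with an unknown amplitude. For every array of isotropic sensors, each Lehmann-unbiased estimator has zero mean, and the Lehmann-unbiased Barankin bound with all test points equals one at every SNR.

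## I. Introduction

Norm, constant-modulus and orthogonality constraints confine a parameter vector to a curved compact set. The standard benchmarks for such problems are the constrained Cramér–Rao bound (CCRB) [1], [2] and the constrained version [1] of the Barankin bound [3]. In their usual form, both presuppose mean-unbiasedness. Call an estimator *feasible* if its values satisfy the constraints. Somekh-Baruch, Leshem and Saligrama [4] proved that on a compact set, with mutually absolutely continuous distributions, no feasible estimator is mean-unbiased. Nitzan, Routtenberg and Tabrikian therefore turned to Lehmann-unbiasedness [5] and to its first-order condition, C-unbiasedness. They derived a Lehmann-unbiased CCRB [6] and the Lehmann-unbiased constrained Barankin-type bound (LU-CBTB) [7]. Hendriks [8] had used a closely related notion for manifold-valued estimators.

These bounds are meant to describe feasible estimators, such as the constrained maximum likelihood (CML) estimator. It is therefore essential to know whether the new unbiasedness requirement can be met. To our knowledge, the established examples all rely on symmetry [6], [9]. The recent discussion of existence by Do and Lozano [10] gives a bounded mean-unbiased estimator for the sphere, again by symmetry, and that estimator is not feasible. In the direction-of-arrival (DOA) problem of [7], the only feasible estimator proved to be C-unbiased ignores the data. Approximate unbiasedness does not resolve the matter, because Barankin-type bounds exploit unbiasedness exactly. For instance, the mean-unbiased Barankin bound is infinite in some common problems [11].

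This paper gives a necessary and sufficient condition for existence. In the linear Gaussian model, it is Hörmander's hypoellipticity condition [12], applied to the constraint polynomials. When it holds, feasibility, exact Lehmann-unbiasedness and asymptotic efficiency can be achieved together, without any symmetry. When it fails, no bounded estimator is C-unbiased at any signal-to-noise ratio (SNR). The condition concerns complex points at infinity, so nearly identical constraints can behave differently. For every $\gamma>0$, the first of the curves

$$\theta_1^2+\theta_2^2+\gamma(\theta_1^4+\theta_2^4)=1,\qquad \theta_1^2+\theta_2^2+\gamma\theta_1^2\theta_2^2=1 \tag{1}$$

admits such an estimator at high SNR, and the second never does. We also treat models with an unknown amplitude. In the DOA example of [7], we evaluate the LU-CBTB with all test points and prove that the CML estimator is not exactly C-unbiased.

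Several ingredients are classical. Unbiased estimation by inverting the heat flow goes back to Kolmogorov [13]. Wijsman [14] used differential operators to turn polynomial constraints into unbiased estimators of zero. Linnik [15] and Kagan and Palamodov [16] studied constrained exponential families through their complex zero sets. We also rely on a theorem of Lech [17], and we remove randomization by adapting the convex integration argument of De Lellis and Székelyhidi [18].

We write $j=\sqrt{-1}$ and $\|b\|_W^2=b^TWb$. The transpose never includes conjugation, and $\dagger$ denotes the pseudo-inverse. The Jacobian is $\nabla$ and the componentwise Laplacian is $\Delta$. A Schwartz function is *bandlimited* if its Fourier transform has compact support. An estimator is a measurable function of the observation alone.

Section II sets up the problem. Section III contains the existence theorem and related properties. Section IV treats DOA estimation, and Section V concludes. The proofs are in the appendices.

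## II. Constrained Estimation Problem

### A. Constrained model

The observation is

$$x=\mu(\theta)+\sigma n\in\mathbb R^N,\qquad \theta\in\Theta=\{\theta\in\mathbb R^M: f(\theta)=0\}, \tag{2}$$

where $n$ is standard Gaussian, $\sigma>0$ is known, and $f:\mathbb R^M\to\mathbb R^K$. Complex data and colored noise take this form after stacking and whitening. Unless stated otherwise, we assume the following.

- **C.1)** The map $f$ is polynomial, $\Theta$ is a nonempty compact smooth manifold of dimension $d\ge1$, and $F=\nabla f$ has rank $M-d$ on $\Theta$.
- **C.2)** The map $\mu$ is polynomial, and there is a polynomial map $\lambda$ with $\lambda(\mu(\theta))=\theta$ on $\Theta$.

The main case is the *linear model*, $\mu(\theta)=H\theta$ with $H$ of full column rank, for which $\lambda(s)=H^\dagger s$.

Let $\mathcal S=\mu(\Theta)$ be the signal set and $\mathcal K$ the convex hull of $\Theta$. By C.2, $\mathcal S$ is a compact smooth manifold of dimension $d$. The columns of $U(\theta)$ form an orthonormal basis of the tangent space $\ker F(\theta)$.

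### B. Lehmann-unbiasedness and C-unbiasedness

Fix a positive definite weighting matrix $W$. The weighted mean-squared-error (WMSE) is $\mathrm E[\|\hat\theta-\theta\|_W^2;\theta]$. The normal space at $\theta$ is

$$\mathcal N_\theta=\{b:U^T(\theta)Wb=0\}=W^{-1}\operatorname{range}F^T(\theta).$$

**Definition 1** ([5], [6]). An estimator with finite WMSE is *Lehmann-unbiased* if

$$\mathrm E[\|\hat\theta-\eta\|_W^2;\theta]\ge \mathrm E[\|\hat\theta-\theta\|_W^2;\theta]\qquad\forall\,\theta,\eta\in\Theta. \tag{3}$$

It is *strictly* Lehmann-unbiased if equality requires $\eta=\theta$. It is *C-unbiased* if $\mathrm E[\hat\theta;\theta]-\theta\in\mathcal N_\theta$ for all $\theta\in\Theta$.

By the bias–variance decomposition, (3) says that $\theta$ is a point of $\Theta$ nearest to $\mathrm E[\hat\theta;\theta]$ in the norm $\|\cdot\|_W$. Hence Lehmann-unbiasedness implies C-unbiasedness.

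The *mean function* of an estimator is $m(s)=\mathrm E[\hat\theta(s+\sigma n)]$, $s\in\mathbb R^N$. If $\hat\theta(s+\sigma n)$ has a finite second moment for one $s$, the formula

$$m(s+h)=\mathrm E\big[\hat\theta(s+\sigma n)\,e^{h^Tn/\sigma-h^Th/(2\sigma^2)}\big] \tag{4}$$

extends $m$ to an entire function on $\mathbb C^N$. For a bounded estimator it gives

$$\|m(z)\|\le e^{\|\operatorname{Im}z\|^2/(2\sigma^2)}\sup_x\|\hat\theta(x)\|. \tag{5}$$

### C. Background: CCRB and LU-CBTB

With $G=\nabla\mu(\theta)U(\theta)$, the CCRB [2] for the model (2) is

$$B_{\rm CCRB}(\theta)=\sigma^2U(G^TG)^{-1}U^T. \tag{6}$$

Let $\theta_0=\theta$, let $\theta_1,\dots,\theta_P\in\Theta$ be test points, and let $L_p$ be the likelihood ratio of $\theta_p$ to $\theta$. In the variational form of [7, Appendix A], the LU-CBTB is

$$B_P(\theta)=\sup\frac{\big(\sum_{p=0}^Pu_p^TW(\theta_p-\theta)\big)^2}{\mathrm E\big[\|\sum_{p=0}^Pu_pL_p\|_W^2;\theta\big]}. \tag{7}$$

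The supremum runs over the test points and over tangent vectors $u_p$ at $\theta_p$ for which the denominator is nonzero. The bound is nondecreasing in $P$, and we call $B_\infty=\sup_PB_P$ the *complete* LU-CBTB. Every C-unbiased estimator has WMSE at least $B_\infty$ [7].

## III. Existence of Lehmann-Unbiased Estimators

### A. The existence theorem

**Definition 2.** The *complexification* $A_{\mathbb C}$ of $A\subset\mathbb R^N$ is the set of common complex zeros of all polynomials that vanish on $A$. The set $A$ is *hypoelliptic* if

$$\{z\in A_{\mathbb C}:\|\operatorname{Im}z\|\le R\}\ \text{ is bounded for every }R>0.$$

For the complex zeros of a single polynomial, this is the condition under which all solutions of the associated differential equation are smooth [12]. In the linear model, $\mathcal S_{\mathbb C}=H\Theta_{\mathbb C}$, so $\mathcal S$ is hypoelliptic exactly when $\Theta$ is.

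**Theorem 1.** *Assume C.1 and C.2.*

*(a) Suppose that $\mathcal S$ is hypoelliptic. For every $W\succ0$ there are $\sigma_0,C>0$ such that, for each $\sigma\le\sigma_0$, some feasible and strictly Lehmann-unbiased estimator satisfies*

$$\big\|\mathrm E[(\hat\theta-\theta)(\hat\theta-\theta)^T;\theta]-B_{\rm CCRB}(\theta)\big\|\le C\sigma^4\qquad\forall\,\theta\in\Theta. \tag{8}$$

*(b) Suppose that $\mathcal S$ is not hypoelliptic. There is a nonzero $c\in\mathbb C^M$ such that, for every $W\succ0$ with $c^TWc\ne0$ and every $\sigma>0$, no bounded estimator is C-unbiased. In the linear model $c$ is real, so the conclusion holds for every $W\succ0$.*

*Proof:* See Appendix A for part (b), and Appendices B and C for part (a). ∎

Feasible estimators are bounded. Thus, **in the linear model, a feasible Lehmann-unbiased estimator exists at some SNR if and only if $\Theta$ is hypoelliptic**, whatever $H$ and $W$ are. Under C.2 in general, the equivalence holds with $\mathcal S$ in place of $\Theta$, for all $W$ outside a proper linear subspace of the symmetric matrices.

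The estimator in part (a) is first built as a randomized rule. With probability $1-O(\sigma^4)$, it returns the CML estimate shifted along $\Theta$ by $O(\sigma^2)$. The remaining probability is used to cancel the tangential bias exactly. The randomization is then removed without changing the first two moments at any $\theta$.

**Example 1.** Suppose that a polynomial $h$ of degree $r$ vanishes on a set, and that its leading form $h_*$ has no nonzero real root. Then the set is hypoelliptic, since $h(s+js')=h_*(s)+O(\|s\|^{r-1})$ for bounded $s'$. This covers the first curve in (1) and every subset of an ellipsoid. In particular, it covers constant-modulus vectors, matrices with orthonormal columns, rotations, and orthogonal projectors of fixed rank. It also covers the nonlinear model $x_q=b\nu^q+\text{noise}$, $q=0,\dots,Q-1$, with $Q\ge2$, $|b|=|\nu|=1$, and any nonsingular noise covariance.

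**Example 2.** The second curve in (1) satisfies C.1 and has the equation $(1+\gamma z_1^2)z_2^2=1-z_1^2$. The two polynomials in $z_1$ are coprime and their ratio is not a square, so the equation is irreducible. It has infinitely many real solutions, so its complex solutions form $\Theta_{\mathbb C}$. These include

$$\Big(\tau,\ j\sqrt{(\tau^2-1)/(1+\gamma\tau^2)}\Big),\qquad\tau>1,$$

whose imaginary parts are bounded by $\gamma^{-1/2}$. The curve is therefore not hypoelliptic, although it tends to the unit circle as $\gamma\to0$.

### B. Properties of Lehmann-unbiased estimators

The four propositions below are proved in Appendix D.

*1) Relation to the LU-CBTB:* In the hypoelliptic case, one feasible estimator asymptotically attains the LU-CBTB at all parameter values, however many test points are used.

**Proposition 2.** *Let $\mathcal S$ be hypoelliptic. The WMSE of the estimator in Theorem 1(a) equals $B_P(\theta)+O(\sigma^4)$, uniformly over $\theta\in\Theta$ and $d\le P\le\infty$.*

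*2) Critical noise level:* Let $\sigma_c$ be the supremum of the noise levels at which a feasible Lehmann-unbiased estimator exists, with $\sigma_c=0$ if there are none. Define

$$\delta=\min_{c\in\mathcal K}\Big(\max_{\theta\in\Theta}\|\theta-c\|_W-\min_{\theta\in\Theta}\|\theta-c\|_W\Big).$$

Thus $\delta=0$ means that $\Theta$ lies on a $W$-sphere centered in $\mathcal K$. Let $D_\Theta$ be the $W$-diameter of $\Theta$ and $D_{\mathcal S}$ the Euclidean diameter of $\mathcal S$.

**Proposition 3.** *A feasible Lehmann-unbiased estimator exists for every $\sigma<\sigma_c$. Moreover:*

*(a) If $\delta>0$, then $\sigma_c\le\sqrt{2/\pi}\,D_\Theta D_{\mathcal S}/\delta$.*

*(b) If $\delta=0$, then $\sigma_c=\infty$. If, in addition, the center lies in the relative interior of $\mathcal K$ and $\mathcal S$ is hypoelliptic, the estimator can be taken strictly Lehmann-unbiased at every $\sigma$.*

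The linear model therefore has exactly three regimes.

| Constrained set | Feasible Lehmann-unbiased estimators | Example ($W=I$) |
|---|---|---|
| Not hypoelliptic | At no SNR | Second curve in (1) |
| Hypoelliptic, $\delta>0$ | Above a positive critical SNR, and not below it | Noncircular ellipse |
| $\delta=0$ | At every SNR | Constant modulus |

*3) Relation to the CML estimator:* The estimator in Theorem 1 depends on $\sigma$, whereas the CML estimator does not. For nonspherical sets, this dependence cannot be avoided.

**Proposition 4.** *Let $\Theta$ be connected. If one feasible estimator is C-unbiased for all $\sigma$ in an open interval, then $\Theta$ lies on a $W$-sphere.*

*4) Nonpolynomial constraints:* The framework of [6], [7] allows any continuously differentiable constraint. Existence forces much more regularity.

**Proposition 5.** *Consider the linear model with $M\ge2$. In place of C.1, let $f$ be scalar and continuously differentiable, with $\Theta$ compact and $\nabla f\ne0$ on $\Theta$. If a feasible C-unbiased estimator exists, then $\Theta$ is real analytic near every extreme point of $\mathcal K$. The constraint $\sum_i|\theta_i|^p=1$, $1<p<\infty$, admits a feasible Lehmann-unbiased estimator at some SNR if and only if $p$ is an even integer.*

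## IV. Example: DOA Estimation with an Unknown Amplitude

### A. Model and constrained setting

In this section, C.1 and C.2 are not assumed. The observation is

$$x=\alpha\,a(\theta,\phi)+\sigma n\in\mathbb R^N. \tag{9}$$

The direction $\theta$ ranges over a nonempty open subset $\Omega$ of the unit sphere in $\mathbb R^M$, $M\ge2$. The amplitude $\alpha$ ranges over an open interval $\mathcal I\subset(0,\infty)$, and $\phi$ ranges over an arbitrary set.

As in [7], the weighting matrix is the identity on $\theta$ and zero on $(\phi,\alpha)$. C-unbiasedness then reads

$$\mathrm E[\hat\theta;\theta,\phi,\alpha]\in\mathbb R\theta\qquad\forall\,\theta,\phi,\alpha. \tag{10}$$

The bound (7) is taken with $W=I$, test points $(\theta_p,\phi_p,\alpha_p)$, and vectors $u_p\perp\theta_p$.

We call (9) an *array model* if, for each $\phi$, every entry of $a(\cdot,\phi)$ is a finite linear combination of plane waves $e^{jk^T\theta}$, $k\in\mathbb R^M$. This includes a far-field source observed by isotropic sensors in any geometry, with finitely many snapshots and frequencies, mutual coupling, and colored noise.

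### B. Performance bound

**Theorem 6.** *Fix $(\theta_0,\phi_0)$ and evaluate $B_\infty$ at $(\theta_0,\phi_0,\alpha)$, $\alpha\in\mathcal I$.*

*(a) Suppose that a homogeneous polynomial map $\Gamma:\mathbb R^N\to\mathbb R^M$ satisfies*

$$\Gamma(a(\theta,\phi))\in\mathbb R\theta\quad\forall\,\theta,\phi,\qquad\Gamma(a(\theta_0,\phi_0))=\theta_0. \tag{11}$$

*Then $B_\infty=O(\sigma^2/\alpha^2)$ as $\sigma/\alpha\to0$.*

*(b) If there is no such map, then $B_\infty=1$ for all $\alpha$ and $\sigma$. Every C-unbiased estimator with finite WMSE has zero mean at $(\theta_0,\phi_0,\alpha)$, and every feasible one has WMSE exactly $2$ there.*

*(c) In every array model, case (b) holds at every $(\theta_0,\phi_0)$.*

*Proof:* See Appendix E. ∎

Frequency estimation falls under (a). There $a_q=e^{j\phi}(\theta_1+j\theta_2)^q$, and one may take $\Gamma(a)=\bar a_1a_2$. In DOA estimation, by contrast, every feasible C-unbiased estimator has the WMSE of a uniformly random guess. This remains true when the sector $\Omega$ and the interval $\mathcal I$ are arbitrarily small.

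### C. Unbiasedness and the CML estimator

The simulations in [7] use a four-element circular array, with complex signal vector

$$\alpha e^{j\phi}\big(e^{j\beta\theta_1},\,e^{j\beta\theta_2},\,e^{-j\beta\theta_1},\,e^{-j\beta\theta_2}\big). \tag{12}$$

Here $\theta=(\cos\omega,\sin\omega)$, $\alpha>0$, $\phi$ takes four values, and $\beta$ is $2\pi$ times the array radius in wavelengths.

**Claim 7.** *For every $\beta>0$, $\sigma>0$ and $\phi$, the CML estimator violates (10) at almost every $(\omega,\alpha)$.*

*Proof:* See Appendix E. ∎

The C-unbiasedness observed numerically in [7] for $\beta=0.5$ is thus only approximate. This does not contradict the LU-CBTB inequality, but it limits its use. As test points are added, the optimized bound increases to $1$ at every SNR. It eventually exceeds the WMSE of the CML estimator wherever that WMSE is below $1$.

## V. Conclusion

For smooth compact polynomial constraints in the linear Gaussian model, Lehmann-unbiasedness removes the obstruction of [4] exactly when the constrained set is hypoelliptic. In that case, a feasible and exactly Lehmann-unbiased estimator attains the CCRB and the complete LU-CBTB asymptotically. In DOA estimation with an unknown amplitude, the requirement excludes every accurate estimator, and the complete bound does not depend on the SNR. The construction establishes existence and is not designed for efficient computation. Noncompact sets, non-Gaussian noise and the exact value of $\sigma_c$ remain open.

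## Appendix A: Proof of Theorem 1(b)

The identities $\lambda\circ\mu=\mathrm{id}$ on $\Theta$ and $\mu\circ\lambda=\mathrm{id}$ on $\mathcal S$ are polynomial. Hence $\mu$ and $\lambda$ are inverse bijections between $\Theta_{\mathbb C}$ and $\mathcal S_{\mathbb C}$. Since $\mathcal S$ is not hypoelliptic, there are $R>0$ and an irreducible component $V$ of $\Theta_{\mathbb C}$ such that $\{z\in V:\|\operatorname{Im}\mu(z)\|<R\}$ is unbounded.

The nonsingular points of an irreducible complex variety form a connected, dense complex manifold [19]. Denote this manifold by $V^\circ$. By density, the semialgebraic set

$$A=\{z\in V^\circ:\|\operatorname{Im}\mu(z)\|<R\}$$

is unbounded.

The curve selection lemma [20] states that a point in the closure of a semialgebraic set is the endpoint of a real analytic arc in the set. Apply it at the origin, after the inversion $z\mapsto z/\|z\|^2$. This gives a convergent Laurent series

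$$z(\tau)=c\tau^r+c_{r-1}\tau^{r-1}+\cdots\in A,\qquad\tau>\tau_0, \tag{13}$$

with $r\ge1$ and $c\ne0$. The curve does not depend on $W$ or $\sigma$. In the linear model, $\operatorname{Im}z=H^\dagger\operatorname{Im}\mu(z)$ is bounded along it, so $c$ is real.

Suppose that a bounded estimator with mean function $m$ is C-unbiased. We show that the holomorphic one-form

$$\varpi=(m(\mu(z))-z)^TW\,dz$$

vanishes on $V^\circ$.

The singular points of $V$, together with the other components of $\Theta_{\mathbb C}$, form a proper algebraic subset of $\Theta_{\mathbb C}$. This subset cannot contain $\Theta$, so choose $\theta_*\in\Theta$ outside it. Near $\theta_*$ we have $\Theta\subset V^\circ$. The tangent space of $V^\circ$ at $\theta_*$ contains the complex span of the columns of $U(\theta_*)$, and it is contained in the complex kernel of $F(\theta_*)$. By C.1 these two spaces coincide, so $V^\circ$ has complex dimension $d$.

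A real analytic chart of $\Theta$ at $\theta_*$ therefore extends to a holomorphic chart of $V^\circ$. In this chart, C-unbiasedness says that the coefficients of $\varpi$ vanish at real arguments. They then vanish identically, and connectedness gives $\varpi=0$ on $V^\circ$.

Evaluating $\varpi$ along (13) yields

$$m(\mu(z(\tau)))^TWz'(\tau)=z(\tau)^TWz'(\tau)=r\,(c^TWc)\,\tau^{2r-1}+O(\tau^{2r-2}).$$

By (5), the left side is $O(\tau^{r-1})$. Since $r\ge1$, we must have $c^TWc=0$. ∎

## Appendix B: Auxiliary Lemmas

**Lemma 8.** *If $\mathcal S$ is hypoelliptic, there is a real bandlimited Schwartz function $w$ with $w=1$ on $\mathcal S$.*

*Proof:* We use two published results.

- Lech [17]: every ideal of complex polynomials, with complex zero set $V$, contains a polynomial $h$ such that $\operatorname{dist}(s,\{h=0\})\ge c_0\operatorname{dist}(s,V)$ for all real $s$ and some $c_0>0$. Here $\{h=0\}$ is the complex zero set.
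- Hörmander [12, Sec. 11.1]: if $\operatorname{dist}(s,\{h=0\})\to\infty$ as $s\to\infty$ in $\mathbb R^N$, then $h(-j\nabla)$ has a fundamental solution $E$ that is smooth away from the origin.

Definition 2 implies $\operatorname{dist}(s,\mathcal S_{\mathbb C})\to\infty$. Both results therefore apply, with a polynomial $h$ that vanishes on $\mathcal S$.

Let $\chi\in C_c^\infty$ equal $1$ near the origin. Then $h(-j\nabla)(\chi E)=\delta_0-\varphi$, where $\delta_0$ is the point mass at the origin and $\varphi\in C_c^\infty$. Taking Fourier transforms gives $\widehat\varphi=1-h\,\widehat{\chi E}$, and $\widehat{\chi E}$ is entire. Thus $\widehat\varphi=1$ on $\mathcal S$. Take $w=\operatorname{Re}\widehat\varphi$. ∎

For $\kappa\in\{0,1\}$, say that a map $y:\mathbb R^N\to\mathbb R^M$ has *type $\kappa$* if

$$y(\mu(\theta))-\kappa\theta\in\mathcal N_\theta\qquad\forall\,\theta\in\Theta.$$

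An estimator is C-unbiased exactly when its mean function has type $1$.

**Lemma 9.** *Let $\mathcal S$ be hypoelliptic and let $y$ be a Schwartz map of type $\kappa$. For all small $\sigma$, there is a bounded smooth map $T$ whose mean function has type $\kappa$ and which satisfies*

$$\sup_x\big\|T(x)-y(x)+\tfrac{\sigma^2}{2}\Delta y(x)\big\|=O(\sigma^4). \tag{14}$$

*Proof:* We first obtain a finite decomposition

$$y=\kappa w\lambda+\sum_ih_iq_i, \tag{15}$$

where the $h_i$ are scalar Schwartz functions and the $q_i$ are polynomial maps of type $0$.

The Schwartz map $\tilde y=y-\kappa w\lambda$ has type $0$. Since $F$ has constant rank on $\Theta$, the map $s\mapsto(F^T(\lambda(s)))^\dagger W\tilde y(s)$ is smooth on $\mathcal S$. Extend it to $b\in C_c^\infty(\mathbb R^N;\mathbb R^K)$. Then $\tilde y-W^{-1}(F^T\circ\lambda)b$ vanishes on $\mathcal S$, and the columns of $W^{-1}(F^T\circ\lambda)$ are polynomial maps of type $0$.

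It remains to write a scalar Schwartz function $\varphi$ that vanishes on $\mathcal S$ as $\sum_lg_l\varphi_l$, with Schwartz functions $\varphi_l$ and polynomials $g_l$ that vanish on $\mathcal S$. Take

$$g(s)=\big(f(\lambda(s)),\ s-\mu(\lambda(s))\big).$$

The real zero set of $g$ is $\mathcal S$. If $\nabla g(s)e=0$ at $s\in\mathcal S$, then $\nabla\lambda\,e$ is tangent to $\Theta$ and $e=\nabla\mu\nabla\lambda\,e$, so $e$ is tangent to $\mathcal S$. Hence $\nabla g$ has rank $N-d$ on $\mathcal S$.

Near each point of $\mathcal S$, some $N-d$ of the $g_l$ are therefore part of a coordinate system and cut out $\mathcal S$. Taylor's formula gives the required representation there. A partition of unity reduces the problem to a function $\varphi$ that vanishes near $\mathcal S$. For such a function, take $\varphi_l=\varphi g_l/\|g\|^2$. These are Schwartz functions, because the continuous semialgebraic function $1/\|g\|^2$ grows at most polynomially outside a large ball [20, Sec. 2.6]. This proves (15).

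Next, let $\psi$ be real, even and smooth, with $\psi(\xi)=1$ for $\|\xi\|\le1$ and $\psi(\xi)=0$ for $\|\xi\|\ge2$. Define

$$\widehat{h_i^\sigma}(\xi)=\psi(\sigma\xi)\widehat{h_i}(\xi),\qquad y^\sigma=\kappa w\lambda+\sum_ih_i^\sigma q_i.$$

The map $y^\sigma$ still has type $\kappa$. Since each $\widehat{h_i}$ is a Schwartz function, $y^\sigma-y=O(\sigma^4)$ in every Schwartz seminorm. Multiplication by a polynomial does not enlarge the support of a Fourier transform. Hence, for small $\sigma$, $\widehat{y^\sigma}$ is supported in $\|\xi\|\le2/\sigma$.

Define $T$ by $\widehat T(\xi)=e^{\sigma^2\|\xi\|^2/2}\,\widehat{y^\sigma}(\xi)$. Its mean function is exactly $y^\sigma$. Since $|e^u-1-u|\le2u^2$ on $[0,2]$, Fourier inversion gives

$$\sup_x\big\|T-y^\sigma+\tfrac{\sigma^2}2\Delta y^\sigma\big\|\le\sigma^4\int\|\xi\|^4\,\|\widehat{y^\sigma}(\xi)\|\,d\xi=O(\sigma^4),$$

and (14) follows. ∎

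The last lemma does not require hypoellipticity.

**Lemma 10.** *Fix $\sigma$. Let $\Lambda_x$, $x\in\mathbb R^N$, be probability measures on $\Theta$ with a common support, whose first and second moments are continuous in $x$. There is a feasible estimator that has, under every $\theta\in\Theta$, the same first and second moments as the rule that draws from $\Lambda_x$.*

*Proof:* Let $\ell(\eta)=(\eta,\eta\eta^T)$, and let $\mathcal E$ be the image of the common support under $\ell$. Let $\mathcal C$ be the convex hull of $\mathcal E$, with dimension $D$ and relative interior $\mathcal C^\circ$. The map $Y_0(x)=\int\ell\,d\Lambda_x$ takes values in $\mathcal C^\circ$, since a supporting hyperplane through $Y_0(x)$ must contain $\mathcal E$.

Call a continuous map $Y:\mathbb R^N\to\mathcal C^\circ$ *valid* if $\mathrm E[Y;\theta]=\mathrm E[Y_0;\theta]$ for all $\theta\in\Theta$. Write $\rho(y)=\operatorname{dist}(y,\mathcal E)$. Let $\|\cdot\|_2$ be the $L^2$ norm under the law of $\sigma n$.

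*Step 1: oscillations with zero mean.* The operators $x_i-\sigma^2\partial_i$ commute. Integration by parts shows that, for every polynomial $h$ and every $\varphi\in C_c^\infty$,

$$\mathrm E[h(x-\sigma^2\nabla)\varphi;\theta]=h(\mu(\theta))\,\mathrm E[\varphi;\theta].$$

Take a nonzero polynomial $h$ that vanishes on $\mathcal S$, with leading form $h_*$, and a real $\xi\ne0$ with $h_*(\xi)\ne0$. For real $\chi\in C_c^\infty$, put

$$\zeta_k^\chi=\operatorname{Re}\frac{h(x-\sigma^2\nabla)\big[\chi e^{jk\xi^Tx}\big]}{h_*(-j\sigma^2k\xi)}=\chi\cos(k\xi^Tx)+O(1/k). \tag{16}$$

The error is uniform in $x$. This function vanishes outside the support of $\chi$ and has zero mean under every $\theta\in\Theta$.

*Step 2: perturbing a valid map.* We claim that every valid $Y$ admits a sequence $Z_k$, tending weakly to zero in $L^2$, such that

$$Y+Z_k\ \text{is valid},\qquad\|Z_k\|_2\ge\frac{\|\rho(Y)\|_2}{17(D+1)}. \tag{17}$$

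If $\rho(Y)\equiv0$, take $Z_k=0$. Otherwise, consider any $x_0$ at which $y=Y(x_0)$ has $\rho(y)>0$. By Carathéodory's theorem, $y$ is a convex combination of points of $\mathcal E$ in which some point $e$ has weight $a\ge1/(D+1)$. Both points $y\pm a(e-y)$ are again convex combinations of these points. Set $b=a(e-y)/4$. On all sufficiently small balls around $x_0$,

$$Y(x)\pm2b\in\mathcal C^\circ,\qquad\|b\|\ge\frac{\rho(Y(x))}{8(D+1)}.$$

By Vitali's covering theorem, we can choose finitely many disjoint balls of this kind, with vectors $b_i$ and smooth cutoffs $0\le\chi_i\le1$ supported in them, such that

$$\sum_i\|\chi_i\rho(Y)\|_2^2\ge\tfrac12\|\rho(Y)\|_2^2.$$

Let $Z_k=\sum_ib_i\zeta_k^{\chi_i}$. For large $k$ we have $|\zeta_k^{\chi_i}|\le2$, so $Y+Z_k$ is valid. By (16) and the Riemann–Lebesgue lemma, $Z_k$ tends weakly to zero and

$$\lim_k\|Z_k\|_2^2=\tfrac12\sum_i\|b_i\|^2\|\chi_i\|_2^2\ge\frac{\|\rho(Y)\|_2^2}{256(D+1)^2}.$$

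Discarding finitely many terms proves the claim.

*Step 3: iteration.* Define $Y_k=Y_{k-1}+Z^{(k)}$, where $Z^{(k)}$ satisfies (17) for $Y_{k-1}$. By weak convergence, we may also require $|\langle Z^{(k)},Z^{(i)}\rangle|\le2^{-k-i}$ for $1\le i<k$. Then, for $l>k\ge0$,

$$\Big|\,\|Y_l-Y_k\|_2^2-\sum_{k<i\le l}\|Z^{(i)}\|_2^2\Big|\le4^{-k}.$$

Since $\mathcal C$ is bounded, the case $k=0$ shows that $\sum_i\|Z^{(i)}\|_2^2<\infty$. The same inequality then shows that $Y_k$ converges in $L^2$ to some $Y$.

By (17), $\|\rho(Y_k)\|_2\to0$, so $Y\in\mathcal E$ almost everywhere. After a change on a null set, $Y=\ell(\hat\theta)$ for a feasible estimator $\hat\theta$. Gaussian likelihood ratios belong to $L^2$, so $\mathrm E[Y;\theta]=\mathrm E[Y_0;\theta]$ for every $\theta\in\Theta$. ∎

## Appendix C: Proof of Theorem 1(a)

Choose affine coordinates on the affine hull of $\Theta$, with the origin in the relative interior of $\mathcal K$. Restrict $f$, $\mu$ and $W$ to this hull, and compose $\lambda$ with the projection onto it. This preserves C.1, C.2 and $\mathcal S$. We may therefore assume that $0\in\operatorname{int}\mathcal K\subset\mathbb R^M$.

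Consider the exponential family with densities proportional to $e^{b^T\eta}$, $b\in\mathbb R^M$, relative to surface measure on $\Theta$. Its mean map is a homeomorphism onto $\operatorname{int}\mathcal K$ [21, Thm. 3.6]. Let $\nu_a$ be the member with mean $a$. It has support $\Theta$, and its moments are continuous in $a$.

*Step 1: a normal field into the interior.* Every affine space $\theta+\mathcal N_\theta$ meets $\operatorname{int}\mathcal K$. Otherwise, it would lie in a supporting hyperplane $\{\eta:u^TW(\eta-\theta)=0\}$ of $\mathcal K$, with $u\ne0$. Then $\theta$ would be an extremum of $u^TW\eta$ on $\Theta$, so that $u\in\mathcal N_\theta$. Taking $\eta=\theta+u$ would give $u^TWu=0$, a contradiction.

Let $\Pi_\theta=U(U^TWU)^{-1}U^TW$ be the projection onto the tangent space along $\mathcal N_\theta$. It is smooth in $\theta$. If $b\in\mathcal N_\theta$ and $\theta+b\in\operatorname{int}\mathcal K$, then $\eta+(I-\Pi_\eta)b\in\operatorname{int}\mathcal K$ for $\eta\in\Theta$ near $\theta$. By convexity, a partition of unity combines these local maps into a smooth map

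$$r_0:\Theta\to\operatorname{int}\mathcal K,\qquad r_0(\theta)-\theta\in\mathcal N_\theta.$$

*Step 2: the corrected CML estimator.* On a tubular neighborhood of $\mathcal S$, the nearest-point projection $\mathrm{pr}$ onto $\mathcal S$ is smooth, and $t=\lambda\circ\mathrm{pr}$ is the CML estimator. Let $0\le\chi\le1$ be smooth, compactly supported in this neighborhood, and equal to $1$ near $\mathcal S$. Products with $\chi$ are extended by zero.

Let $\Phi_\tau$ be the flow on $\Theta$ of the tangent field

$$v(\theta)=-\tfrac12\Pi_\theta\,(\Delta t)(\mu(\theta)).$$

The map $t_\sigma=\Phi_{\sigma^2}\circ t$ takes values in $\Theta$, and uniformly

$$t_\sigma=t+\sigma^2\,v\circ t+O(\sigma^4). \tag{18}$$

Put $r=\chi\,(r_0\circ t)$. Its range is a compact subset of $\operatorname{int}\mathcal K$. Choose $\rho>0$ such that all points within distance $\rho$ of this range lie in $\operatorname{int}\mathcal K$.

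*Step 3: exact cancellation of the tangential bias.* Define the compactly supported smooth maps

$$y_0=\chi t,\qquad y_1=\tfrac12\Delta y_0+\chi\,(v\circ t),\qquad y_2=r-y_0.$$

At $\mu(\theta)$ their values are $\theta$, $\frac12(I-\Pi_\theta)\Delta t$ and $r_0(\theta)-\theta$. Their types are therefore $1$, $0$ and $0$.

Let $T_0,T_1,T_2$ be the corresponding maps from Lemma 9. By (14) and (18),

$$T_0+\sigma^2T_1=\chi t_\sigma+e_1,\qquad T_2=r-\chi t_\sigma+e_2,$$

where $e_1,e_2$ are continuous, $\sup\|e_1\|\le C_1\sigma^4$ and $\sup\|e_2\|\le C_1\sigma^2$, for some constant $C_1>0$.

Set $\epsilon=2C_1\sigma^4/\rho$, and take $\sigma$ so small that $\epsilon<1$ and $C_1\sigma^2\le\rho/2$. The estimator $T=T_0+\sigma^2T_1+\epsilon T_2$ has a mean function of type $1$, so it is exactly C-unbiased. It can be written as

$$T=(1-\epsilon)\chi t_\sigma+\epsilon R,\qquad R=r+e_2+e_1/\epsilon.$$

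Since $\|R-r\|\le\rho$, the map $R$ takes values in $\operatorname{int}\mathcal K$.

*Step 4: feasibility.* With $\delta_\eta$ denoting the point mass at $\eta$, define

$$\Lambda_x=(1-\epsilon)\chi(x)\,\delta_{t_\sigma(x)}+(1-\epsilon)(1-\chi(x))\,\nu_0+\epsilon\,\nu_{R(x)}.$$

This probability measure has support $\Theta$ and mean $T(x)$, and its moments are continuous in $x$. Lemma 10 gives a feasible estimator $\hat\theta$ with the same first two moments as this rule. In particular, $\hat\theta$ is C-unbiased.

*Step 5: error and strict unbiasedness.* A draw from $\Lambda_x$ differs from $\chi t_\sigma(x)$ with probability at most $\epsilon+\Pr(\chi(x)\ne1)=O(\sigma^4)$. Both are bounded, so it suffices to prove (8) for $\chi t_\sigma$. By (18) and Taylor expansion at $s=\mu(\theta)$,

$$\chi t_\sigma(x)-\theta=\sigma\nabla t(s)\,n+\sigma^2e_\theta(n)+O\big(\sigma^3(1+\|n\|^3)\big),$$

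uniformly in $\theta$. Here $e_\theta$ is an even quadratic polynomial with bounded coefficients.

In the outer product, the term of order $\sigma^3$ is odd in $n$ and has zero mean. The error matrix is therefore $\sigma^2\nabla t\,\nabla t^T+O(\sigma^4)$. We have $\nabla\mathrm{pr}(s)=G(G^TG)^{-1}G^T$ and $\nabla\lambda(s)G=U$. Hence $\nabla t\,\nabla t^T=U(G^TG)^{-1}U^T$, which proves (8).

Finally, the bias of $\hat\theta$ lies in $\mathcal N_\theta$, and by (8) it is $O(\sigma)$ uniformly. Apply the tubular neighborhood theorem to $\Theta$ in the norm $\|\cdot\|_W$. For small $\sigma$, it shows that $\theta$ is the unique point of $\Theta$ nearest to $\mathrm E[\hat\theta;\theta]$. Thus $\hat\theta$ is strictly Lehmann-unbiased. ∎

## Appendix D: Proofs of Propositions 2–5

*Proof of Proposition 2:* We let the test points merge, as in [7, Appendix B]. Choose tangent vectors $e_1,\dots,e_d$ at $\theta$ such that the vectors $\nabla\mu\,e_p$ are orthonormal. With $b=\sum_p\|e_p\|_W^2$, we have $\operatorname{Tr}(B_{\rm CCRB}W)=\sigma^2b$.

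Let $\theta_p(\tau)$ be the geodesic of $\Theta$ that leaves $\theta$ with velocity $e_p$. In (7), use these test points with $u_p=\theta_p'(\tau)/\tau$ and $u_0=-\sum_pe_p/\tau$. As $\tau\to0$, the numerator tends to $b^2$, and in $L^2$,

$$\sum_{p=0}^du_pL_p\to\sum_{p=1}^d\big(\theta_p''(0)+e_p\,n^T\nabla\mu\,e_p/\sigma\big).$$

By compactness, $\|\sum_p\theta_p''(0)\|_W^2\le C_2$ uniformly. Hence

$$B_P\ge\frac{b^2}{C_2+b/\sigma^2}\ge\sigma^2b-C_2\sigma^4.$$

On the other hand, $B_P$ is at most the WMSE of the estimator, which equals $\sigma^2b+O(\sigma^4)$ by (8). ∎

*Proof of Proposition 3:* Let $\hat\theta$ be feasible and Lehmann-unbiased at level $\sigma$, and let $\sigma'<\sigma$. Let $\Lambda_x$ be the law of $\hat\theta(x+\sqrt{\sigma^2-\sigma'^2}\,n')$, with $n'$ standard Gaussian. These laws have a common support and continuous moments. Lemma 10 gives a feasible estimator at level $\sigma'$ with the same means as $\hat\theta$. This proves the first assertion.

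(a) The total variation distance between the laws of $s+\sigma n$ and $s'+\sigma n$ is at most $\|s-s'\|/(\sqrt{2\pi}\sigma)$. Every feasible estimator therefore satisfies

$$\|\mathrm E[\hat\theta;\theta]-\mathrm E[\hat\theta;\eta]\|_W\le\varepsilon_\sigma:=\frac{D_\Theta D_{\mathcal S}}{\sqrt{2\pi}\,\sigma}. \tag{19}$$

Suppose that $\hat\theta$ is also Lehmann-unbiased, and let $c\in\mathcal K$ be its mean at one parameter value. For all $\theta,\eta\in\Theta$,

$$\|c-\theta\|_W\le\varepsilon_\sigma+\|\mathrm E[\hat\theta;\theta]-\theta\|_W\le\varepsilon_\sigma+\|\mathrm E[\hat\theta;\theta]-\eta\|_W\le2\varepsilon_\sigma+\|c-\eta\|_W.$$

Thus $\delta\le2\varepsilon_\sigma$, which is the stated bound.

(b) Let $c\in\mathcal K$ be the center. Apply Lemma 10 to a fixed law on $\Theta$ with mean $c$. All points of $\Theta$ are equally near $c$, so (3) holds.

Under the additional assumptions, use the coordinates of Appendix C. The map $w\,(\lambda-c)$ is a bandlimited Schwartz map. As in Lemma 9, it is the mean function of a bounded smooth $T$, for any $\sigma$. Apply Lemma 10 to $\Lambda_x=\nu_{c+\epsilon T(x)}$, with $\epsilon>0$ small. The resulting mean is $c+\epsilon(\theta-c)$, whose unique nearest point on the sphere is $\theta$. ∎

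*Proof of Proposition 4:* For a bounded estimator, $\mathrm E[\hat\theta;\theta]$ is real analytic in $\sigma\in(0,\infty)$. C-unbiasedness on an interval therefore extends to all $\sigma$. By compactness and (19), the means converge along some sequence $\sigma\to\infty$ to a point $c$ that does not depend on $\theta$. Then $c-\theta\in\mathcal N_\theta$ for every $\theta$. The function $\|\theta-c\|_W^2$ thus has zero derivative along the connected manifold $\Theta$, and it is constant. ∎

*Proof of Proposition 5:* The bias $b(\theta)=m(H\theta)-\theta$ is analytic on $\mathbb R^M$. Let $\theta_e$ be an extreme point of $\mathcal K$. If $b(\theta_e)=0$, then $\hat\theta=\theta_e$ almost everywhere, as in [4]. C-unbiasedness would then make $\|\theta-\theta_e\|_W^2$ locally constant on $\Theta$, which is impossible near $\theta_e$. Hence, near $\theta_e$, $Wb$ is a nonvanishing analytic field orthogonal to $\Theta$.

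Translate $\theta_e$ to the origin and, after relabeling coordinates, write $\Theta$ locally as a graph $\theta_M=h(\xi)$, $\xi\in\mathbb R^{M-1}$. Then $\partial_ih=\Psi_i(\xi,h(\xi))$, where $\Psi_i=-[Wb]_i/[Wb]_M$ is analytic. The function $y(\tau)=h(\tau\xi)$ solves

$$y'=\xi^T\Psi(\tau\xi,y),\qquad y(0)=0.$$

Solutions of analytic differential equations depend analytically on parameters, so $h(\xi)=y(1)$ is analytic for small $\xi$.

For $\sum_i|\theta_i|^p=1$, analyticity at the extreme point $(0,\dots,0,1)$ requires $|\tau|^p$ to be analytic at zero. Hence $p$ is an even integer. Conversely, for even $p$, Example 1 and Theorem 1(a) apply. ∎

## Appendix E: Proofs of Theorem 6 and Claim 7

*Proof of Theorem 6:* We use Barankin's duality argument [3]. Work in the $L^2$ space of $\mathbb R^M$-valued functions under $(\theta_0,\phi_0,\alpha)$. Let $\mathcal X$ be the span of the functions $u_pL_p$ over all test points and all $u_p\perp\theta_p$. By (10), the C-unbiased estimators in $L^2$ form $\mathcal X^\perp$. For $\xi=\sum_pu_pL_p$, the ratio in (7) equals $\langle\theta_0,\xi\rangle^2/\|\xi\|^2$. Therefore

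$$B_\infty=\operatorname{dist}^2(\theta_0,\mathcal X^\perp), \tag{20}$$

which is the least WMSE of a C-unbiased estimator at this point.

(a) Put $\tau=\sigma/\alpha$ and $\hat\theta(x)=(e^{-\tau^2\Delta/2}\Gamma)(x/\alpha)$, where the exponential series terminates. The mean function of $\hat\theta$ is $\Gamma(s/\alpha)$. By homogeneity and (11), $\hat\theta$ is C-unbiased. Its WMSE at $(\theta_0,\phi_0,\alpha)$ is a polynomial in $\tau^2$ that vanishes at zero. Now apply (20).

(b) Let $\hat\theta\in\mathcal X^\perp$. By (4), its mean function has an everywhere convergent expansion $m=\sum_km_k$ into homogeneous polynomial maps. For $u\perp\theta$, condition (10) gives

$$\sum_k(\alpha')^k\,u^Tm_k(a(\theta,\phi))=0\qquad\forall\,\alpha'\in\mathcal I.$$

Every coefficient vanishes, so each $m_k$ satisfies the first condition in (11). If $m_k(a(\theta_0,\phi_0))\ne0$, a multiple of $m_k$ would satisfy both conditions. Hence all these values are zero, and $\hat\theta$ has zero mean at $(\theta_0,\phi_0,\alpha)$.

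The WMSE is then $1+\mathrm E\|\hat\theta\|^2$. This equals $2$ for a feasible estimator. Its minimum is $1$, attained by $\hat\theta=0$, so (20) gives $B_\infty=1$.

(c) Suppose that $\Gamma$ satisfies (11). Products of plane waves are plane waves, so

$$\Gamma(a(\theta,\phi_0))=\sum_{l=1}^Lc_le^{jk_l^T\theta},$$

with distinct $k_l\in\mathbb R^M$, nonzero $c_l\in\mathbb C^M$, and $L\ge1$.

By avoiding finitely many hyperplanes, choose $e\in\Omega$ such that the numbers $k_l^Te$ are distinct and all $c_l^Te\ne0$. Let $e'$ be a unit vector orthogonal to $e$, and put $\theta(\omega)=e'\cos\omega+e\sin\omega$. For $\omega$ near $\pi/2$, (11) gives

$$\sum_lc_l^T\theta'(\omega)\,e^{jk_l^T\theta(\omega)}=0.$$

The left side is entire, so the identity holds for all complex $\omega$.

Set $\omega=-j\tau$ and let $\tau\to+\infty$. The $l$th exponential has modulus $e^{k_l^Te\sinh\tau}$. Its coefficient has the form $A_le^\tau+A_l'e^{-\tau}$, with $A_l+A_l'=c_l^Te\ne0$. For large $\tau$, the modulus of this coefficient lies between constant multiples of $e^{-\tau}$ and $e^\tau$. The term with the largest $k_l^Te$ therefore dominates all the others. The sum cannot vanish, a contradiction. ∎

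*Proof of Claim 7:* Fix $\beta$, $\sigma$ and $\phi$. By (4), the C-bias $\theta_2\mathrm E[\hat\theta_1]-\theta_1\mathrm E[\hat\theta_2]$ of the CML estimator is real analytic in $(\omega,\alpha)\in\mathbb R\times(0,\infty)$. If it vanished on a set of positive measure, it would vanish identically. Theorem 6, applied with this single value of $\phi$, would then give WMSE $2$ for all $(\omega,\alpha)$.

However, the vector (12) determines $e^{2j\beta\theta_1}$ and $e^{2j\beta\theta_2}$. Two distinct directions can share a signal vector only if they differ by a nonzero element of $(\pi/\beta)\mathbb Z^2$. Only finitely many such elements have norm at most $2$, and each is the difference of at most two pairs of unit vectors. All but finitely many directions are therefore identifiable.

Fix an identifiable direction and let $\alpha\to\infty$. Then $x/\alpha\to a(\theta,\phi)$. The CML estimator maximizes the inner product of $x/\alpha$ with the vectors $a(\cdot,\cdot)$, which all have the same norm. By the Cauchy–Schwarz inequality and compactness, it converges to $\theta$. Its WMSE therefore tends to zero, a contradiction. ∎
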